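# Worst-Case Error of the Recursive Fréchet Mean under Limited Independence: Positive Definite Matrices and Non-Positively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The recursive Fréchet mean estimator averages a stream of manifold-valued data with one geodesic step per sample. For $k$ i.i.d. samples of variance $\sigma^2$ on a complete, simply connected manifold of non-positive curvature, its mean squared error is at most $\sigma^2/k$. The arithmetic mean and the sample Fréchet mean satisfy this bound as soon as the samples are pairwise independent. We show that the recursive estimator does not, and we determine the loss up to absolute constants. For pairwise independent, identically distributed positive definite matrices lying between $e^{-R}$ and $e^{R}$ times their mean, the worst-case error over all matrix sizes is of order $(\sigma^2/k)\min\{\sqrt{1+R},\,k^{1/3}\}$. Matrices of size at most $2k$ attain this order. For $r$-wise independent, identically distributed samples with $2\le r\le k$, the worst case over all manifolds of the above kind is of order $\sigma^2\min\{k^{-2/3},(kr)^{-1/2}\}$. The extremal distributions depend on $k$.

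**Key words:** Recursive estimator, Fréchet mean, pairwise independence, positive definite matrices, lower bounds

## 1 Introduction

Covariance descriptors and diffusion tensors are points of $\mathbb P(n)$, the manifold of $n\times n$ positive definite matrices with the affine-invariant metric. It is a Hadamard manifold: complete, simply connected and of non-positive sectional curvature. On such a manifold $\mathscr M$, a random point $x$ with finite second moment has a unique Fréchet mean and a variance,
$$m=\arg\min_{z\in\mathscr M}\mathbb E\,d^2(z,x),\qquad \sigma^2=\mathbb E\,d^2(m,x).$$
The sample Fréchet mean $\hat m_k$ minimizes $\sum_{j\le k}d^2(z,x_j)$ and must be found by optimization. The recursive estimator $m_k$, called iFEE by Cheng, Ho, Salehian and Vemuri [1] and the inductive mean by Sturm [2], needs none. At step $j$ it moves a fraction $1/j$ of the way to $x_j$. For i.i.d. samples, both papers prove
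$$\mathrm{MSE}(m_k):=\mathbb E\,d^2(m_k,m)\le\sigma^2/k .\tag{1}$$

The proof in [1] lifts each step to the tangent space at $m$ and shows that the geodesic step ends no farther from $m$ than the Euclidean one. This suggests that the estimator inherits its accuracy from the Euclidean average, and that negative curvature can only help. The Euclidean calculation needs only pairwise independence, and so does the corresponding bound for $\hat m_k$. It is therefore natural to ask whether (1) extends to pairwise independent samples.

It does not, even on $\mathbb P(n)$. The comparison in [1] controls the length of the error vector but not its direction. Curvature can turn this vector while hardly shortening it, and pairwise independent samples can keep turning it towards the samples still to come. We construct such samples from a random arithmetic progression. If the samples lie between $e^{-R}m$ and $e^Rm$, the worst-case loss relative to (1) is of order $\sqrt{1+R}$, until it saturates at $k^{1/3}$. Thus the loss grows as the square root of the logarithm of the condition number.

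We also determine how much independence restores (1) uniformly over all Hadamard manifolds. Independence of every $r$ samples is no better than pairwise independence while $r\le k^{1/3}$. Beyond that point the loss is of order $\sqrt{k/r}$, so it is bounded only when $r$ is proportional to $k$. Like (1), these are finite-sample statements that are uniform in the dimension. They make no claim about one fixed distribution as $k\to\infty$.

## 2 Estimator and Error Analysis

We write $z\#_t x$ for the point at fraction $t$ of the geodesic from $z$ to $x$. The length of a vector is $|\cdot|$, and $\|\cdot\|$ is the root mean square of a random quantity. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We use three standard facts about Hadamard manifolds [2–4].

(i) $\mathrm{Log}_z$ is 1-Lipschitz, and $|\mathrm{Log}_z y|=d(z,y)$.

(ii) $d(z\#_tx,z'\#_tx)\le(1-t)\,d(z,z')$, and
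$$d^2(z\#_tx,y)\le(1-t)d^2(z,y)+t\,d^2(x,y)-t(1-t)d^2(z,x).$$

(iii) The mean $b$ of a random point $z$ is characterized by $\mathbb E\,\mathrm{Log}_bz=0$. For every $y$, it satisfies $d(b,y)\le\mathbb E\,d(z,y)$ and the variance inequality $\mathbb E\,d^2(z,y)\ge\mathbb E\,d^2(z,b)+d^2(b,y)$. The same holds for conditional means [5].

### 2.1 The Estimator and the Main Results

The samples $x_1,\dots,x_k$ have a common law with $0<\sigma^2<\infty$. They are *$r$-wise independent* if every $r$ of them are independent. Put $m_0=m$ and $m_j=m_{j-1}\#_{1/j}x_j$, so that $m_1=x_1$. By (ii), for every $y$,
$$j^2d^2(m_j,y)\le j(j-1)d^2(m_{j-1},y)+j\,d^2(x_j,y)-(j-1)d^2(m_{j-1},x_j).\tag{2}$$

For comparison, consider $\hat m_k$. Let $\xi_j=\mathrm{Log}_mx_j$ and $\bar\xi=\frac1k\sum\xi_j$. By (i),
$$\tfrac1k\sum d^2(\hat m_k,x_j)\ge\tfrac1k\sum d^2(m,x_j)-2\langle\mathrm{Log}_m\hat m_k,\bar\xi\rangle+d^2(\hat m_k,m).$$
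Adding the variance inequality for the empirical measure gives Karcher's estimate $d(\hat m_k,m)\le|\bar\xi|$. Hence $\mathrm{MSE}(\hat m_k)\le\sigma^2/k$ for pairwise independent samples.

**Theorem 1.** *Let $k\ge2$ and $R>0$. Over all $n$, all laws on $\mathbb P(n)$ with $e^{-R}m\preceq x\preceq e^Rm$ almost surely, and all pairwise independent samples from these laws,*
$$\sup\frac{\mathrm{MSE}(m_k)}{\sigma^2}\asymp\frac1k\min\{\sqrt{1+R},\;k^{1/3}\}.$$
*The lower bound holds already with $n\le2k$.*

**Theorem 2.** *Let $2\le r\le k$. Over all Hadamard manifolds and all identically distributed, $r$-wise independent samples,*
$$\sup\frac{\mathrm{MSE}(m_k)}{\sigma^2}\asymp\frac1k\min\{k^{1/3},\;\sqrt{k/r}\}.$$

We prove the upper bounds in the rest of this section and the lower bounds in Section 4.

### 2.2 Pairwise Independent Samples

The following lemma concerns sums of orthogonal vectors that may be turned or shortened after each addition. It is used for the lower bounds as well.

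**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be random vectors with $\|\xi_j\|\le\sigma$ and $\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. Suppose that $s_0=0$ and*
$$s_j=s_{j-1}+\xi_j-e_j,\qquad D_j:=|s_{j-1}+\xi_j|^2-|s_j|^2\ge0 .\tag{3}$$
*Put $A_j=\mathbb E|s_j|^2+\sum_{i\le j}\mathbb ED_i$. Then $A_j\le C\sigma^2\Lambda j$ for all $j\le k$, in each of the following cases:*

*(a) $\|e_j\|\le\tau\sigma$ for all $j$, where $\tau\le4$, and $\Lambda=(1+\tau^2k)^{1/3}$;*

*(b) $\mathbb E|e_j|^2\le\zeta(\mathbb ED_j+\sigma^2)/j$ for all $j$, where $\zeta\ge1$, and $\Lambda=\sqrt\zeta$.*

*Proof.* Let $B=\sigma^2+\max_jA_j/j$. Telescoping gives
$$A_j\le j\sigma^2+2\sum_{i\le j}\mathbb E\langle s_{i-1},\xi_i\rangle .\tag{4}$$
Fix $j$ and a real $L\ge1$. Put $\lambda=1-1/L$ and $Z_i=\sum_{l=i+1}^j\lambda^{l-i-1}\xi_l$. Then $\xi_i=Z_{i-1}-\lambda Z_i$, $\|Z_i\|\le\sigma\sqrt L$ and $\mathbb E\langle\xi_i,Z_i\rangle=0$. Summation by parts gives
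$$\sum_{i\le j}\langle s_{i-1},\xi_i\rangle=\sum_{i\le j}\langle\xi_i-e_i+s_{i-1}/L,\;Z_i\rangle .$$
Since $\|s_{i-1}\|\le\sqrt{Bj}$, we obtain
$$A_j/j\le\sigma^2+\frac{2\sigma\sqrt L}{j}\sum_{i\le j}\|e_i\|+2\sigma\sqrt{Bj/L}.\tag{5}$$

In case (a), take $L=3k/\Lambda\ge1$. As $\tau\sqrt k\le\Lambda^{3/2}$, (5) gives $B\le2\sigma^2+4\sigma^2\Lambda+2\sigma\sqrt{B\Lambda}$.

In case (b), the numbers $\delta_i=\mathbb ED_i+\sigma^2$ satisfy $\sum_{l\le i}\delta_l\le Bi$. By Abel summation,
$$\sum_{i\le j}\|e_i\|\le\sqrt\zeta\sum_{i\le j}\frac{\delta_i/\sqrt B+\sqrt B}{2\sqrt i}\le2\sqrt{\zeta Bj}.$$
Use (5) with $L=j/\Lambda$ when $j\ge\Lambda$, and use (4) with Cauchy–Schwarz when $j<\Lambda$. This gives $B\le2\sigma^2+6\sigma\sqrt{B\Lambda}$.

In both cases $B\le C\sigma^2\Lambda$. ∎

Apply the lemma with $\xi_j=\mathrm{Log}_mx_j$ and $s_j=jv_j$, where $v_j=\mathrm{Log}_mm_j$. The condition $D_j\ge0$ is Proposition 1 of [1], and it follows from (i) and (ii). It implies $|s_j|\le\sum_{i\le j}|\xi_i|$, so
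$$\|d(m_j,m)\|\le\sigma\quad\text{for every }j.\tag{6}$$
Moreover $e_j=(\xi_j-v_{j-1})-j(v_j-v_{j-1})$. By (i), $|e_j|\le2d(m_{j-1},x_j)$, and hence $\|e_j\|\le4\sigma$. Lemma 1(a) now gives, for pairwise independent samples on any Hadamard manifold,
$$\mathrm{MSE}(m_k)\le C\sigma^2k^{-2/3}.\tag{7}$$

### 2.3 The Case of $\mathbb P(n)$

Congruence by $m^{-1/2}$ is an isometry that preserves the matrix order, so we may assume $m=\mathrm{Id}$. The next proposition says that a large turn of the error vector must be paid for by a loss of length. Its proof is in the appendix.

**Proposition 1.** *If $m=\mathrm{Id}$ and $e^{-R}\mathrm{Id}\preceq x_i\preceq e^R\mathrm{Id}$ for all $i$, then*
$$|e_j|^2\le\frac{C(1+R)}{j}\big(D_j+2|\xi_j|\,d(m_{j-1},x_j)\big).$$

By (6), Lemma 1(b) applies with $\zeta=C(1+R)$. Together with (7), this proves the upper bound in Theorem 1.

### 2.4 Higher Orders of Independence

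For an index set $I$, let $V_I(j)$ be the minimum of $j^2\,\mathbb E\,d^2(m_j,y)$ over random points $y$ that are functions of $(x_i)_{i\in I}$. The conditional mean of $m_j$ attains this minimum. Put $T_j=j^2\mathrm{MSE}(m_j)$.

**Lemma 2.** *Let the samples be $r$-wise independent. For $j\ge2$ and $j\notin I$, define $\gamma\ge0$ by $\gamma^2=V_I(j-1)-V_{I\cup\{j\}}(j-1)$. Then:*

*(a) $V_{I\cup\{j\}}(j)\le V_I(j-1)-\gamma^2$;*

*(b) $V_I(j)\le V_I(j-1)+4\sigma^2+5\sigma\gamma$;*

*(c) if $|I|<r$, then $T_j\le\big(1+\frac1{2(j-1)}\big)T_{j-1}+\sigma^2+5\sigma\gamma$.*

*Moreover, for every $j$:*

*(d) if $I^1,I^2,\dots$ are disjoint sets of size at most $r/2$, then $\sum_l\big(V_\emptyset(j)-V_{I^l}(j)\big)\le V_\emptyset(j)$.*

*Proof.* Let $b$ and $b'$ be the conditional means of $m_{j-1}$ given the samples in $I$ and in $I\cup\{j\}$, respectively. Write $V=V_I(j-1)$. For (a), take $y=b'\#_{1/j}x_j$ and use (ii).

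By (iii) and (6), we have $\|d(b,b')\|\le\gamma/(j-1)$, $\|d(b,x_j)\|\le2\sigma$ and $\gamma\le(j-1)\sigma$. The conditional variance inequality gives
$$\mathbb E\,d^2(m_{j-1},x_j)\ge\frac{V-\gamma^2}{(j-1)^2}+\mathbb E\,d^2(b',x_j).$$
Since $d^2(b',x_j)\ge d^2(b,x_j)-2d(b,x_j)d(b,b')$, it follows that
$$(j-1)\,\mathbb E\,d^2(m_{j-1},x_j)\ge\frac V{j-1}+(j-1)\,\mathbb E\,d^2(b,x_j)-5\sigma\gamma .\tag{8}$$
Inserting (8) in (2) with $y=b$ proves (b).

In (c), $x_j$ is independent of $b$, so $\mathbb E\,d^2(b,x_j)\ge\sigma^2+\mathbb E\,d^2(b,m)$. Also $d^2(m_{j-1},b)+d^2(b,m)\ge\frac12d^2(m_{j-1},m)$. The right side of (8) is therefore at least $T_{j-1}/(2(j-1))+(j-1)\sigma^2-5\sigma\gamma$. Now use (2) with $y=m$.

For (d), let $Z$ be the logarithm of $m_j$ at its own Fréchet mean, and let $Z_l$ be the conditional expectation of $Z$ given the samples in $I^l$. Then $V_\emptyset(j)=j^2\|Z\|^2$, and (i) gives $V_{I^l}(j)\ge j^2(\|Z\|^2-\|Z_l\|^2)$. The $Z_l$ are centered and pairwise independent. Bessel's inequality gives $\sum_l\|Z_l\|^2\le\|Z\|^2$. ∎

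*Proof of the upper bound in Theorem 2.* By (7), we may assume that $r\ge k^{1/3}$ and that $k$ exceeds an absolute constant. Let $Q=\lceil4\sqrt{k/r}\rceil\ge4$. Cut $\{1,\dots,k\}$ into at most $Q$ intervals of length at most $\lceil k/Q\rceil$. Color the indices independently and uniformly with $Q$ colors, independently of the data. A bar will denote the average over colorings.

A color class within one interval has expected size at most $r/8$. By Chernoff's bound, its size exceeds $r/2$ with probability at most $(e/4)^{r/2}\le k^{-2}\le1/Q$.

Let $I_j^+$ consist of the indices $i\le j$ of the first color that lie in the interval of $j$. Put $I_j=I_j^+\setminus\{j\}$, and let $\gamma_j$ be the number $\gamma$ of Lemma 2 for $I=I_j$. For $j=1$, (a) and (b) hold with $\gamma_1=0$. The color of $j$ is independent of $I_j$, so (a) and (b) give
$$\overline{V_{I_j^+}(j)}\le\overline{V_{I_j}(j-1)}+4\sigma^2+\overline{5\sigma\gamma_j-\gamma_j^2/Q}\le\overline{V_{I_j}(j-1)}+10Q\sigma^2-\sigma\bar\gamma_j .$$
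Here $I_j$ is empty at the start of an interval and equals $I_{j-1}^+$ otherwise. Apply (d) to the color classes of size at most $r/2$, and use the symmetry among colors. This gives $\overline{V_{I_j^+}(j)}\ge(1-2/Q)V_\emptyset(j)$.

Put $\Gamma(j)=V_\emptyset(j)+\sigma\sum_{i\le j}\bar\gamma_i$. If the interval of $j$ starts at $j_0+1$, the last two estimates give
$$(1-2/Q)\,\Gamma(j)\le \Gamma(j_0)+10Q\sigma^2(j-j_0).$$
Since $(1-2/Q)^{-Q}\le16$, we conclude that $\sum_{i\le j}\bar\gamma_i\le160\,Q\sigma j$ for all $j$.

Finally, average (c) over colorings, using $T_j\le k^2\sigma^2$ when $|I_j|\ge r$. We get
$$T_j\le\Big(1+\frac1{2(j-1)}\Big)T_{j-1}+2\sigma^2+5\sigma\bar\gamma_j .$$
We have $T_1=\sigma^2$ and $\prod_{i=j}^{k-1}(1+\frac1{2i})\le2\sqrt{k/j}$. Abel summation then yields
$$T_k\le\sum_{j\le k}2\sqrt{k/j}\,(2\sigma^2+5\sigma\bar\gamma_j)\le CQ\sigma^2k .\qquad∎$$

## 3 Related Work

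The bound (1) is due to Sturm [2], who proved it in all Hadamard spaces. The tangent-space proof in [1] is the starting point of Section 2.2. The estimate for $\hat m_k$ in Section 2.1 goes back to Karcher [4]. Dimension-free bounds for sample means in more general spaces appear in [6, 7]. Rico and Schötz [8] treat dependent data for the sample Fréchet mean, under local dependence and transport conditions. They do not consider the recursive estimator.

For the recursive estimator, Holbrook [9] and Lim and Pálfia [10] proved convergence when a finite data set is visited cyclically. Antezana, Ghiglioni and Stojanoff [11] proved an ergodic theorem, and Said [12] considered Markov chains. Pischke [13] gave a quantitative strong law for integrable i.i.d. samples and asked about pairwise independent samples in Hadamard spaces. Our question concerns mean-square rates on manifolds. We know of no earlier matching bounds for this estimator under limited independence.

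Benjamini, Kozma and Romik [14] showed that random walks with $r$-wise independent steps can behave very differently from ordinary ones, although their second moments are unchanged. Koren, Livni, Mansour and Sherman [15] used high-dimensional non-smooth convex functions to steer stochastic gradient descent under sampling without replacement. Section 4.3 is in the same spirit.

Several of our tools are borrowed. The vectors $Z_i$ in Lemma 1 are a discounted form of the correctors used in stochastic approximation [16]. The interpretation of the estimator as a proximal point method is Bačák's [17]. Our index sequences use the polynomial construction of limited independence [18] and Shamir's secret sharing [19].

## 4 Extremal Examples

Let $\Lambda$ denote the minimum appearing in the theorem under consideration. Independent samples $e^{\pm R}$ in $\mathbb P(1)$, with equally likely signs, give equality in (1). We may therefore assume that $\Lambda\ge\Lambda_0$, for a large absolute constant $\Lambda_0$. Each construction uses another absolute constant $K$, which is chosen before $\Lambda_0$. The constants $C$ below do not depend on $K$.

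### 4.1 Reduction to a Flat

Independent random symmetries keep the estimator close to a trajectory in a Euclidean space.

**Proposition 2.** *Let $G$ be a finite group of isometries of $\mathscr M$ whose fixed set $F$ is isometric to a Euclidean space with origin $o$. Let $p_1,\dots,p_k$ be points within distance $\Delta$ of $o$, and let $x_j=g_jp_j$, with the $g_j$ independent and uniform in $G$. Define $y_0=o$ and*
$$y_j=\arg\min_{y\in F}\big\{(j-1)|y-y_{j-1}|^2+d^2(y,p_j)\big\}.$$
*Then $\mathbb E\,d^2(m_k,y_k)\le4\Delta^2/k$.*

*Proof.* The measure $(1-\frac1j)\delta_{y_{j-1}}+\frac1j\mathrm{law}(x_j)$ is $G$-invariant. Its mean therefore lies in $F$ and equals $y_j$. By (iii) and induction, $|y_j|\le\Delta$. Condition on $m_{j-1}=z$. The variance inequality for this measure gives
$$\mathbb E\,d^2(z,x_j)\ge d^2(y_j,p_j)+j\,d^2(z,y_j)-(j-1)d^2(z,y_{j-1}).$$
Inserting this in (2) with $y=y_j$ gives
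$$j^2\,\mathbb E\,d^2(m_j,y_j)\le(j-1)^2d^2(z,y_{j-1})+4\Delta^2 .$$
Take expectations and sum over $j$. ∎

Suppose that, on $F$, we have $d^2(y,p_j)=|y-\xi_j|^2+2h_j(y)+\text{const}$, where $\xi_j\in F$ and $h_j$ is convex and minimal at $o$. The optimality condition for $y_j$ shows that $s_j=jy_j$ satisfies (3), with
$$e_j\in\partial h_j(y_j),\qquad D_j\ge2\langle e_j,s_j\rangle\ge0 .\tag{9}$$
From now on, $\xi_j$, $s_j$, $e_j$, $D_j$ and $A_j$ refer to this trajectory.

### 4.2 Positive Definite Matrices

Here $\Lambda=\min\{\sqrt{1+R},k^{1/3}\}$. Each sample will pull together the diagonal entries that are paired by a reflection of $\mathbb Z_n$. From the viewpoint of one Fourier mode, the mirror moves slowly. That mode follows the mirror with little loss, and every sample adds to it.

**The samples.** Put $\rho=R/3$. For large $\Lambda_0$ we have $\rho\ge5$ and $\Lambda^2\le4\rho$. Choose a prime $n$ with $k<n\le2k$, and a power of two $q$ with $Kk/\Lambda\le q<2Kk/\Lambda$. Taking $\Lambda_0\ge4K$ ensures $2q<n$.

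The Rudin–Shapiro signs $\varepsilon_\lambda=\pm1$ satisfy $|\sum_{\lambda=1}^q\varepsilon_\lambda z^\lambda|\le\sqrt{2q}$ for $|z|=1$ [20]. On $\mathbb Z_n$ define
$$\varphi(v)=\sqrt{2/q}\,\sum_{\lambda=1}^q\varepsilon_\lambda\cos(2\pi\lambda v/n).$$
This function is even and bounded by $2$. It has mean $0$ and mean square $1$.

For $a\in\mathbb Z_n$, let $\Phi_a$ be the diagonal matrix with entries $\varphi(v-a)$. Let $\Pi_a$ have ones in the positions $(v,2a-v)$ with $v\ne a$, and zeros elsewhere. Put
$$p_a=\exp\big(\rho(\Phi_a+\Pi_a)\big),\qquad a_j=\alpha+j\beta,\qquad x_j=g_jp_{a_j}g_j .$$
Here $\alpha,\beta$ are uniform in $\mathbb Z_n$, the $g_j$ are uniform diagonal sign matrices, and all of these are independent.

Since $k<n$, the samples are pairwise independent and identically distributed. Their spectra lie in $[e^{-R},e^R]$. We have $\mathbb E\log x_j=0$, so $m=\mathrm{Id}$.

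Divide all distances by $\rho\sqrt n$, which does not affect $\mathrm{MSE}/\sigma^2$. Then $d^2(\mathrm{Id},p_a)\le2$, and so $\sigma^2\le2$. The fixed set $F$ of the sign conjugations consists of the matrices $\mathrm{diag}(e^{\rho y(v)})$. It is the space of functions $y$ on $\mathbb Z_n$ with inner product $\frac1n\sum_vy(v)y'(v)$. We apply Proposition 2 conditionally on $\alpha$ and $\beta$.

**One step.** Write $w(v)=\frac12\big(y(v)-y(2a-v)\big)$. On the block $\{v,2a-v\}$ with $v\neq a$, the matrix $\mathrm{diag}(e^{-\rho y})\,p_a$ has eigenvalues $\exp\rho\big(\varphi(v-a)-y(v)+w(v)\pm\theta\big)$. Here $\theta=\theta(w(v))>0$ is defined by
$$\cosh\rho\theta=\cosh\rho w\,\cosh\rho .$$
Thus $d^2(y,p_a)=|y-\varphi(\cdot-a)|^2+2h_a(y)+\text{const}$, where
$$h_a(y)=\frac1n\sum_v\eta(w(v)),\qquad\eta(w)=\frac{\theta^2-w^2-1}2 .$$
The function $h_a$ is convex by (ii), and its gradient is $v\mapsto\eta'(w(v))$. With $\psi(t)=t\coth t$, differentiation gives
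$$\eta'(w)=\tanh(\rho w)\,\frac{\psi(\rho\theta)-\psi(\rho w)}\rho .$$
We have $\rho|w|+\rho-\log4\le\rho\theta\le\rho|w|+\rho$ and $|t|\le\psi(t)\le|t|+1$. As $\rho\ge5$, the fraction lies in $[\frac12,2]$.

It follows that (9) holds with $\xi_j=\varphi(\cdot-a_j)$, and that $e_j$ is odd about $a_j$. It also follows that
$$|e_j|\le2,\qquad|e_j|^2\le2\rho\langle e_j,y_j\rangle\le\rho D_j/j .$$
The $\xi_j$ are pairwise independent, centered unit vectors. Both parts of Lemma 1 therefore apply, and $A_k\le Ck\Lambda$.

**The trajectory is nearly symmetric.** Let $z_j$ be the odd part of $s_j$ about $a_j$, and put $\ell_j=\frac1n\sum_v|z_j(v)|$. By (9), the inequality $\tanh t\ge t/(1+t)$ and Jensen's inequality,
$$D_j\ge\frac1n\sum_v|z_j(v)|\tanh\frac{\rho|z_j(v)|}{j}\ge\frac{\ell_j^2}{\ell_j+k/\rho}.$$
Hence $\ell_j\le D_j+\sqrt{kD_j/\rho}$. Using $\Lambda^3\le k$ and $\Lambda^2\le4\rho$, we obtain
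$$\sum_{j\le k}\mathbb E\ell_j\le A_k+k\sqrt{A_k/\rho}\le Ck^{3/2}\Lambda^{-1/2}.\tag{10}$$

**A resonant frequency.** By Dirichlet's approximation theorem, for every $\beta$ there is a $\lambda\in\{1,\dots,q\}$ such that $2\pi\lambda\beta/n\equiv\omega\pmod{2\pi}$ with $|\omega|\le2\pi/q$. Define
$$u_j(v)=\sqrt2\,\varepsilon_\lambda\cos\frac{2\pi\lambda(v-a_j)}n,\qquad u'_j(v)=\sqrt2\,\varepsilon_\lambda\sin\frac{2\pi\lambda(v-a_j)}n .$$
Then $|u_j|=1$ and $u_{j+1}=u_j\cos\omega+u_j'\sin\omega$. Orthogonality and parity give
$$\langle\xi_j,u_j\rangle=q^{-1/2},\qquad\langle e_j,u_j\rangle=0,\qquad|\langle s_j,u_j'\rangle|\le\sqrt2\,\ell_j .$$
So $H_j=\langle s_j,u_j\rangle$ satisfies
$$H_{j+1}\ge H_j\cos\omega+q^{-1/2}-9\ell_j/q,\qquad H_0=\ell_0=0 .$$
For $K\ge7$ we have $k\omega^2\le1$, and hence $\cos^i\omega\ge\frac12$ for $i\le k$. By (10),
$$\mathbb E|s_k|\ge\frac k{2\sqrt q}-\frac9q\sum_{j}\mathbb E\ell_j\ge\Big(\frac1{2\sqrt{2K}}-\frac CK\Big)\sqrt{k\Lambda}.$$
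Fix $K$ so that the bracket is positive. Proposition 2 now gives
$$\|d(m_k,m)\|\ge c\sqrt{\Lambda/k}-\sqrt{8/k}.$$
For large $\Lambda_0$, this proves the lower bound in Theorem 1. ∎

### 4.3 Samples That Are $r$-wise Independent

We now replace the mirrors by convex cones. The following proposition, proved in the appendix, supplies manifolds in which a sample pulls towards a prescribed cone.

**Proposition 3.** *Let $F$ be a finite-dimensional Euclidean space and let $\tau>0$. For each $a$ in a finite set, let $\mathcal N_a$ be a finite set of unit vectors, let $\xi_a$ be orthogonal to $\mathcal N_a$, and put*
$$\mathcal K_a=\{y:\langle y,N\rangle\ge0\text{ for all }N\in\mathcal N_a\}.$$
*There is a sequence of Hadamard manifolds, each with points $p_a$ and a finite isometry group whose fixed set is $F$, along which*
$$\tfrac12\big(d^2(y,p_a)-|y-\xi_a|^2-\tau^2\big)\to h_a(y)$$
*locally uniformly on $F$. Each $h_a$ is convex, non-negative and $\tau$-Lipschitz. It vanishes on $\mathcal K_a$ and satisfies $h_a(y)\ge-\tau\langle y,N\rangle$ for $N\in\mathcal N_a$.*

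Here $\Lambda=\min\{k^{1/3},\sqrt{k/r}\}$. Put
$$L=\lceil Kk/\Lambda\rceil\ge r,\qquad\tau=\Lambda^{3/2}/\sqrt k\le1,\qquad k'=k+L .$$

**The letters.** Choose a finite field $\mathbb F$ large enough to admit a set $\mathcal T\subset\mathbb F\setminus\{0\}$ of size $k'^2$ and an injection $\iota:\mathcal T^{k'}\to\mathbb F$. A *letter* is an element of $\mathcal T\times\mathbb F$. Draw $t_1,\dots,t_{k'}$ independently and uniformly from $\mathcal T$.

- If they are distinct, draw a uniform polynomial $P$ of degree at most $r$ subject to $P(0)=\iota(t_1,\dots,t_{k'})$, and put $a_j=(t_j,P(t_j))$. We call a sequence arising in this way a *word*. This case has probability at least $\frac12$.
- Otherwise, attach to each $t_j$ an independent uniform element of $\mathbb F$ to obtain $a_j$.

In both cases, given the $t_j$, any $r$ second coordinates are independent and uniform. So the $a_j$ are uniform and $r$-wise independent. The polynomial determines the word. Hence two different words have at most $r$ letters in common.

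**The cones.** Let $F$ have an orthonormal basis consisting of a vector $\xi_a$ for each letter and one further vector $\xi_*$. Put $\chi(i)=L^{-1/2}\big(1-|i+\frac12|/L\big)_+$. For a word $(a_i)$, define
$$u_j=\xi_*+\sum_{i=1}^{k'}\chi(i-j)\,\xi_{a_i}\quad(1\le j\le k+1),\qquad N_j=u_{j+1}-u_j+\frac r{L^2}\xi_*\quad(1\le j\le k).$$
Then $|u_j|^2\le3$, $|u_{j+1}-u_j|^2\le3/L^2$ and $|N_j|\le3/L$. Since $\chi(0)=\chi(-1)$, we have $N_j\perp\xi_{a_j}$.

Let $\mathcal N_a$ consist of the vectors $N_j/|N_j|$, over all words and all positions $j\le k$ with $a_j=a$. We claim that $u_j\in\mathcal K_{a_j}$ for every word and every $j\le k$.

A normal coming from the same word must be $N_j$ itself, because the letters of a word are distinct. As $|u_j|$ is non-decreasing in $j$,
$$\langle N_j,u_j\rangle\ge\frac r{L^2}-\frac12|u_{j+1}-u_j|^2\ge0 .$$
For a normal coming from another word, each of the at most $r$ common letters contributes at least $-L^{-3/2}L^{-1/2}$ to the inner product with $u_j$. The $\xi_*$ term contributes $r/L^2$. This proves the claim.

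**The trajectory.** Fix a word, and define $y_j$ as in Proposition 2 with $d^2(y,p_j)$ replaced by $|y-\xi_{a_j}|^2+2h_{a_j}(y)$. The vectors $\xi_{a_j}$ are orthonormal, and $|e_j|\le\tau$. Lemma 1(a), applied to this deterministic sequence, gives $A_j\le Cj\Lambda$.

Since $h_{a_j}$ vanishes on the ray through $u_j$, the subgradient inequality gives $\langle e_j,u_j\rangle\le0$. It also gives
$$D_j\ge\langle e_j,s_j\rangle\ge j\,h_{a_j}(y_j)\ge-\tau\langle s_j,N_j\rangle/|N_j| .$$
So $H_j=\langle s_j,u_j\rangle$ satisfies $H_1\ge\chi(0)\ge1/(2\sqrt L)$ and
$$H_{j+1}\ge H_j+\chi(0)-\frac{3D_j}{\tau L}-\frac r{L^2}|s_j| .$$
Summing, and using $r\Lambda^2\le k$, we obtain
$$\sqrt3\,|s_k|\ge\frac k{2\sqrt L}-\frac{Ck\Lambda}{\tau L}-\frac{Ckr\sqrt{k\Lambda}}{L^2}\ge\Big(\frac1{2\sqrt{2K}}-\frac CK-\frac C{K^2}\Big)\sqrt{k\Lambda}.$$
For a large fixed $K$, every word therefore has $|y_k|\ge c\sqrt{\Lambda/k}$.

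**Passing to a manifold.** In the manifolds of Proposition 3, take $x_j=g_jp_{a_j}$ with independent uniform symmetries $g_j$. These samples are identically distributed and $r$-wise independent.

Minimizers of strongly convex functions are stable under locally uniform convergence. Hence, along the sequence of manifolds, the finitely many trajectories converge to those just analyzed. The mean $m$ lies in $F$ by symmetry. It converges to the minimizer of $|y|^2-2\langle y,\mathbb E\xi_a\rangle+2\mathbb Eh_a(y)$, whose length is at most $2|\mathbb E\xi_a|\le2/k$. Also $d^2(o,p_a)\to1+\tau^2\le2$.

Far enough along the sequence, we thus have $\sigma^2\le3$ and may take $\Delta^2=3$. Conditionally on any word, Proposition 2 gives
$$\|d(m_k,m)\|\ge c\sqrt{\Lambda/k}-3/k-\sqrt{12/k}.$$
Words occur with probability at least $\frac12$. For large $\Lambda_0$, this proves the lower bound in Theorem 2. ∎

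Our examples have finite support, whereas [1] assumes a density. To obtain one, replace $x_j$ by $\mathrm{Exp}_m(\mathrm{Log}_mx_j+\varepsilon U_j)$, where the $U_j$ are uniform in the unit ball and independent of each other and of the data. The mean and the order of independence are preserved, and the error and variance are continuous in $\varepsilon$. In Theorem 1, start from the example for $R/2$.

## 5 Conclusions

The one-step comparison with Euclidean space does not carry the Euclidean error bound over to pairwise independent data. On positive definite matrices, the recursive estimator can lose a factor of order $\min\{\sqrt{1+R},k^{1/3}\}$ and no more, while the sample Fréchet mean keeps the bound $\sigma^2/k$. Over all Hadamard manifolds, the rate in (1) requires independence of order proportional to the sample size.

Our examples use growing dimension. Those of Section 4.3 also have no uniform lower curvature bound. We have not determined the sharp rate for a fixed matrix size, or on $\mathbb P(n)$ under $r$-wise independence with $r\ge3$.

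## APPENDIX

### Proof of Proposition 1

The operation $\#_t$ is monotone in both arguments [21]. Hence every point of every geodesic step lies between $e^{-R}\mathrm{Id}$ and $e^R\mathrm{Id}$. We first prove an infinitesimal estimate and then integrate it along a step.

Let $V,X$ be symmetric matrices of operator norm at most $R$. For $0\le t\le1$, put
$$W_t=\log\big(e^{-tV/2}e^Xe^{-tV/2}\big).$$
Its eigenvalues $w_a$ lie in $[-2R,2R]$. Let $B_t$ be the operator that, in an eigenbasis of $W_t$, multiplies the $(a,b)$ entry by $\psi(\frac{w_a-w_b}2)-1$, where $\psi(u)=u\coth u$. It is self-adjoint, with spectrum in $[0,2R]$.

Differentiating $e^{W_t}$ in this basis gives $W_t'=-V-B_tV$. Put $\delta=\int_0^1\langle B_tV,V\rangle\,dt$. By Cauchy–Schwarz,
$$\Big|\int_t^1B_uV\,du\Big|\le\sqrt{2R\delta}\qquad(0\le t\le1).\tag{11}$$

Let $J$ be the operator that, in an eigenbasis of $V$, multiplies the $(a,b)$ entry by $u/\sinh u$, where $u$ is half the difference of the corresponding eigenvalues of $V$. It is self-adjoint, has spectrum in $[0,1]$, and fixes $V$. The geodesic from $e^V$ to $e^X$ has initial velocity $e^{V/2}W_1e^{V/2}$. The differential of the matrix logarithm maps this velocity to $JW_1$. Define
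$$\mathsf e=X-V-JW_1=\int_0^1B_tV\,dt+(1-J)W_1 .$$
Then $\langle\mathsf e,V\rangle=\delta$. By (i), also $|\mathsf e|\le2d(e^V,e^X)$.

Since $1-u/\sinh u\le|u|$, we have $|(1-J)W_t|\le|VW_t-W_tV|$. Next, $u^2\le C(1+|u|)(\psi(u)-1)$ for all real $u$, as the behavior at $0$ and at infinity shows. Computing the commutator in an eigenbasis of $W_t$ therefore gives
$$|VW_t-W_tV|^2\le C(1+R)\langle B_tV,V\rangle .$$
Moreover $(1-J)(W_1-W_t)=-(1-J)\int_t^1B_uV\,du$, which is bounded by (11). Averaging over $t$ bounds $|(1-J)W_1|^2$ by $C(1+R)\delta$. With (11), this yields
$$|\mathsf e|^2\le C(1+R)\,\langle\mathsf e,V\rangle .\tag{12}$$

We have $e_1=0$, so let $j\ge2$. For $t\in[j-1,j]$, put $z(t)=m_{j-1}\#_{1-(j-1)/t}\,x_j$. This curve runs from $m_{j-1}$ to $m_j$ and satisfies $z'(t)=t^{-1}\mathrm{Log}_{z(t)}x_j$. Let $\mathsf e(t)$ be the vector above for $V(t)=\log z(t)$ and $X=\xi_j$.

The curve $U(t)=tV(t)+(j-t)\xi_j$ runs from $s_{j-1}+\xi_j$ to $s_j$, and $U'=-\mathsf e$. Hence $e_j=\int\mathsf e\,dt$, and
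$$D_j=2\int_{j-1}^j\langle\mathsf e,U\rangle\,dt\ge2(j-1)\int_{j-1}^j\langle\mathsf e,V\rangle\,dt-2|\xi_j|\,d(m_{j-1},x_j).$$
The proposition follows from (12), since $|e_j|^2\le\int|\mathsf e|^2dt$ and $2(j-1)\ge j$. ∎

### Proof of Proposition 3

We use two published results.

- If $(\mathscr M,g)$ is a Hadamard manifold and $f>0$ is smooth and convex, then $\mathscr M\times\mathbb R$ with the metric $g+f^2d\theta^2$ is a Hadamard manifold [22].
- The sum of a continuous convex function and a smooth function with positive definite Hessian can be approximated uniformly by smooth convex functions [23].

Number the indices $a=1,2,\dots$, fix $\varepsilon>0$, and start from $\mathscr M_0=F$. Given $\mathscr M_{a-1}\supset F$, choose a smooth convex function $f_a$ on it that is within $\varepsilon$ of
$$1+2\varepsilon+\varepsilon^{-2}d(\cdot,\mathcal K_a)+\varepsilon\,d^2(\cdot,o).$$
By averaging, we may take $f_a$ to be even in each earlier coordinate $\theta_b$. Let $\mathscr M_a$ be the warped product with the added term $f_a^2d\theta_a^2$. The slice $\theta_a=0$ is an isometric copy of $\mathscr M_{a-1}$, because the projection onto it is 1-Lipschitz. In particular, $F$ and the cones remain convex.

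In the final manifold, the sign changes of the coordinates $\theta_a$ form a finite isometry group with fixed set $F$. Let $p_a$ have $F$-component $\xi_a$, with $\theta_a=\tau$ and all other $\theta_b=0$. Let $h_a^\varepsilon$ be the expression in the statement. It is convex on $F$ by (ii). We estimate it as $\varepsilon\to0$.

Since all $f_b\ge1$, the projection to the Euclidean space $F\times\mathbb R$ with coordinates $(y,\theta_a)$ is 1-Lipschitz. Thus $h_a^\varepsilon\ge0$.

On $\mathcal K_a$, which contains $\xi_a$, the function $f_a$ tends to $1$ locally uniformly. The straight coordinate path from $y\in\mathcal K_a$ to $p_a$ therefore shows that $h_a^\varepsilon(y)\to0$. For arbitrary $y$, the path through $\xi_a$ gives $d(y,p_a)\le|y-\xi_a|+\tau+o(1)$.

The $h_a^\varepsilon$ are thus locally bounded, and along a subsequence they converge locally uniformly. Each limit $h_a$ is convex, vanishes on $\mathcal K_a$, and satisfies $0\le h_a(y)\le\tau|y-\xi_a|$. A convex function with this growth is $\tau$-Lipschitz.

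Finally, let $N\in\mathcal N_a$ and $y=y_0-DN$, with $y_0\perp N$ and $D>0$. Follow the geodesic from $y$ to $p_a$ until its $F$-component first has inner product $-\varepsilon$ with $N$. Along this part $f_a\ge1/\varepsilon$, so $\theta_a$ changes by $O(\varepsilon)$. The projection of the geodesic to $F\times\mathbb R$ therefore passes within $O(\varepsilon)$ of a point $(z,0)$ with $z\perp N$. By Minkowski's inequality,
$$d(y,p_a)+O(\varepsilon)\ge\sqrt{|y_0-z|^2+D^2}+\sqrt{|z-\xi_a|^2+\tau^2}\ge\sqrt{|y_0-\xi_a|^2+(D+\tau)^2}.$$
Since $\xi_a\perp N$, the square of the last expression is $|y-\xi_a|^2+\tau^2+2\tau D$. Hence $h_a(y)\ge\tau D=-\tau\langle y,N\rangle$. When $\langle y,N\rangle\ge0$, the same inequality follows from $h_a\ge0$. ∎
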